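# A Short Proof of the Communication Lower Bounds for Symmetric Matrix Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Daas, Ballard, Grigori, Kumar, Rouse and Vérité proved communication lower bounds for atomic three nested loop algorithms with one symmetric matrix, a class that covers SYRK, SYR2K and SYMM. One bound is sequential. The other is a memory-independent bound for load-balanced parallel algorithms that start and end with one copy of the data. We derive both, with the same hypotheses and constants, from one observation: a graph of average degree $d$ has at least $d(d+1)/2$ edges. The proof invokes neither the Loomis–Whitney inequality nor the Karush–Kuhn–Tucker (KKT) conditions, and it sharpens one case of the parallel bound. We also replace the design theory behind the matching algorithms with an elementary covering. The resulting algorithms attain the leading terms under stated growth conditions and, in the parallel case, divisibility conditions.

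## I. Introduction

Symmetry reduces the data movement of a matrix computation by a constant factor. Al Daas et al. [1] determined the constants for the symmetric rank-$k$ update (SYRK), the symmetric rank-$2k$ update (SYR2K) and multiplication by a symmetric matrix (SYMM). Their main result is a pair of lower bounds for atomic algorithms: a sequential bound [1, Theorem 2], and a three-case bound for load-balanced parallel algorithms with one copy of the data [1, Theorem 9]. Their proof uses a symmetric Loomis–Whitney inequality to set up a nonlinear program for each bound, and then solves the two programs separately.

We obtain both bounds by viewing the iterations as the edges of a graph. The average degree $d$ of this graph measures how often an element of a non-symmetric matrix is reused. By the pigeonhole principle, reuse $d$ requires $d(d+1)/2$ elements of the symmetric matrix. What remains is the inequality of arithmetic and geometric means (AM–GM) and the sign of one derivative. Table I compares the arguments.

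| | Bounds proved | Counting step | Optimization step |
|---|---|---|---|
| [3] | sequential, SYRK | rearrangement into balanced solutions | two relaxations, KKT conditions |
| [2] | parallel, SYRK | symmetric Loomis–Whitney | quasiconvexity, KKT conditions |
| [1] | both, all three kernels | symmetric Loomis–Whitney | two programs, quasiconvexity, three KKT certificates |
| This paper | both, all three kernels | pigeonhole principle | AM–GM, sign of one derivative |

*Table I: Ingredients of the lower bound proofs.*

After the definitions, the whole proof consists of Lemma 1 in § III, Theorem 1 in § IV and Theorem 3 in § V. Sections VI–VIII treat attainability and are not needed for the lower bounds. There, one covering lemma takes the place of the finite planes, Wilson's existence theorem, the de Bruijn–Erdős theorem and the matching of diagonal elements used in [1]. We do not consider latency.

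## II. Related Work

Cutting an execution into segments goes back to Hong and Kung [4]. Irony et al. [5] bounded the work in a segment with the Loomis–Whitney inequality [6]. Smith et al. [7] obtained the tight constant for general matrix multiplication using segments of $2M$ reads, where $M$ is the memory size. We use their segments unchanged. The three regimes of memory-independent bounds are due to Demmel et al. [8], and their constants were found with KKT conditions in [9].

The closest predecessor of our counting step is the sequential SYRK proof of Beaumont et al. [3, Proposition 3.4 and § 4.1]. They split a set of iterations by columns, bound each slice by a triangle, and compare the largest slice with the accessed part of the symmetric matrix. We keep the split by columns. Working with the average degree makes their subsequent rearrangement and relaxations unnecessary.

The symmetric Loomis–Whitney inequality was introduced in [2] for parallel SYRK. The first inequality of our Lemma 1 is equivalent to it, and we prove the slightly stronger statement (2) directly. Our choice of a processor, and the two bounds on the number of symmetric elements it accesses, follow [1], [2]. Later work on symmetric tensors [10] and sketching [11] continues to use geometric inequalities and constrained programs. Dinh et al. [12] use entropy programs for sparse products.

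The modular lines in § VI are those of the cyclic indexing families of [3, § 5.1]. Replacing each point of a design by a group of rows is a standard device; see [2], [13], [14]. The loop structure and processor grids of our algorithms come from [1]–[3].

## III. Preliminaries

### A. Symmetric Atomic Three Nested Loop Algorithms

The computations involve one symmetric $n_1\times n_1$ matrix, with $n_1\ge2$, and $m$ non-symmetric $n_1\times n_2$ matrices. An *iteration* is a triple $(i,j,k)$ with $1\le j<i\le n_1$ and $1\le k\le n_2$. It accesses element $(i,j)$ of the symmetric matrix and elements $(i,k)$ and $(j,k)$ of each non-symmetric matrix. An *atomic* algorithm executes each iteration as one indivisible step. The three kernels have the following iterations.

- SYRK ($m=1$): $C_{ij}\mathrel{+}=A_{ik}A_{jk}$.
- SYR2K ($m=2$): $C_{ij}\mathrel{+}=A_{ik}B_{jk}+B_{ik}A_{jk}$.
- SYMM ($m=2$): $C_{ik}\mathrel{+}=A_{ij}B_{jk}$ and $C_{jk}\mathrel{+}=A_{ij}B_{ik}$.

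As in [1], the lower bounds ignore the diagonal of the symmetric matrix, while the algorithms include it. We write
$$\nu=\sqrt{n_1(n_1-1)}.$$
Thus the strict lower triangle has $\nu^2/2$ elements, and there are $N=\nu^2n_2/2$ iterations.

### B. Computation Models

We use the models of [1].

*1) Sequential model.* A fast memory holds $M$ elements. An iteration requires all of its operands, including those it updates, to be in fast memory. An element enters fast memory only by a read from slow memory. The memory-dependent parallel bound applies this model to one processor, with receives as reads.

*2) Parallel model.* There are $P$ processors with private memories. An algorithm has *one copy of the data* if each element has a single owner, which holds it at the start if it is an input and at the end if it is an output. The algorithm is *load balanced* if the processors either perform equal numbers of iterations or own equal shares of the $\nu^2/2+mn_1n_2$ elements.

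We charge a processor for the input words it receives and the output words it sends. Each element that it accesses but does not own costs at least one word, since an input must be received and a contribution to an output must be sent.

### C. Fundamental Result

**Lemma 1.** *Let $F$ be a nonempty set of iterations that accesses $D$ elements, of which $s$ belong to the symmetric matrix. Put $r=\sqrt{2s}$. Then*
$$D\;\ge\;\frac{r^2}{2}+\frac{2m|F|}{r}\;\ge\;\frac32\,\bigl(2m|F|\bigr)^{2/3}.\tag{1}$$

*Proof.* For each $(i,j,k)\in F$, draw an edge between the positions $(i,k)$ and $(j,k)$. These edges and their endpoints form a simple graph. If its average degree is $d$, it has $2|F|/d$ vertices. Each vertex stands for $m$ accessed elements, so $D=s+2m|F|/d$.

No edge joins two different columns, so the subgraph in some column has average degree at least $d$. That subgraph has at least $d+1$ vertices, and hence at least $d(d+1)/2$ edges. Distinct edges in one column access distinct elements of the symmetric matrix. Therefore
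$$s\ge \frac{d(d+1)}{2}.\tag{2}$$
In particular $d\le r$, which gives the first inequality. The second is AM–GM for the three numbers $r^2/2$, $m|F|/r$ and $m|F|/r$. ∎

## IV. Memory Dependent Lower Bounds

**Theorem 1** ([1, Theorem 2]). *With a fast memory of size $M$, every atomic algorithm makes at least*
$$\frac{m}{\sqrt2}\,\frac{n_1(n_1-1)n_2}{\sqrt M}-2M$$
*reads.*

*Proof.* Suppose it makes $Q$ reads. Cutting the execution after every $2M$ reads gives at most $Q/(2M)+1$ segments. A segment accesses at most $3M$ elements: at most $M$ present at its start, and at most $2M$ that it reads. By (1), its set $F$ of iterations satisfies $2m|F|\le(2M)^{3/2}$. Summing over the segments gives
$$2mN\le (Q+2M)\sqrt{2M},$$
which rearranges to the claim. ∎

In a parallel execution some processor performs at least $N/P$ iterations. Summing over its segments in the same way gives the following.

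**Corollary 2** ([1, Corollaries 6–8]). *In an atomic algorithm on $P$ processors with local memories of size $M$, some processor makes at least $m\nu^2n_2/(P\sqrt{2M})-2M$ receives, in the model of § III-B1.*

## V. Memory Independent Parallel Lower Bounds

**Theorem 3** ([1, Theorem 9]). *In a load-balanced atomic algorithm on $P$ processors with one copy of the data, some processor communicates at least*
$$W-\frac{\nu^2/2+mn_1n_2}{P}$$
*words, where*
$$W=\begin{cases}
\dfrac{\nu^2}{2}+\dfrac{mn_2\nu}{P} & \text{if } n_1\le mn_2 \text{ and } P\le \dfrac{mn_2}{\nu}\quad\text{(Case 1)},\\[3mm]
\dfrac{\nu^2}{2P}+\dfrac{mn_2\nu}{\sqrt P} & \text{if } mn_2<n_1 \text{ and } P\le \dfrac{\nu^2}{m^2n_2^2}\quad\text{(Case 2)},\\[3mm]
\dfrac32\left(\dfrac{m\nu^2n_2}{P}\right)^{2/3} & \text{otherwise}\quad\text{(Case 3)}.
\end{cases}$$

*Proof.* If the iterations are balanced, choose a processor that owns the fewest elements. Otherwise the elements are balanced, and we choose a processor that performs the most iterations. In either event it owns at most $(\nu^2/2+mn_1n_2)/P$ elements, and its set $F$ of iterations has $|F|\ge N/P$. In the notation of Lemma 1, it suffices to show that $D\ge W$.

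Each symmetric element occurs in $n_2$ iterations, so $|F|/n_2\le s\le\nu^2/2$. Hence
$$\nu/\sqrt P\le r\le\nu.$$
Put $c=m\nu^2n_2/P$, so that $c\le2m|F|$. By (1), $D\ge h(r)$, where
$$h(x)=\frac{x^2}{2}+\frac cx,\qquad h'(x)=\frac{x^3-c}{x^2}.$$

- In Case 1, $\nu^3\le c$. So $h$ decreases on $(0,\nu]$, and $D\ge h(\nu)=W$.
- In Case 2, $(\nu/\sqrt P)^3\ge c$. So $h$ increases on $[\nu/\sqrt P,\infty)$, and $D\ge h(\nu/\sqrt P)=W$.
- In Case 3, (1) gives $D\ge\frac32c^{2/3}=W$ directly. ∎

This completes the proof of the main result. Taking $m=1$ or $m=2$ gives the bounds for the individual kernels [1, Corollaries 3–8 and 10–12].

In Case 1, the bound of Theorem 3 equals $(1-1/P)\nu^2/2-mn_2(n_1-\nu)/P$, which is negative when $n_2$ is very large. Using (2) in full removes the subtracted term.

**Corollary 4.** *In Case 1 of Theorem 3, some processor communicates at least $(1-1/P)\,n_1(n_1-1)/2$ words.*

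*Proof.* For the processor chosen above, (2) gives $D\ge d(d+1)/2+c/d$, and $0<d\le n_1-1$. The right side decreases on this range, because $d^2(d+\frac12)\le(n_1-1)^2n_1\le\nu^3\le c$. Evaluating it at $d=n_1-1$ gives $D\ge\nu^2/2+mn_1n_2/P$. Now subtract the elements owned. ∎

## VI. Triangle Block Covers

We turn to attainability for SYRK, SYR2K and SYMM. A *triangle block* is the set of all pairs drawn from a set of rows [3]. The algorithms of [1] partition the strict lower triangle exactly into equal triangle blocks. For the leading terms, a cover with little overlap is enough.

**Lemma 2.** *Let $p\to\infty$ with $p=o(n_1^2)$. There are sets of rows $R_1,\dots,R_p$, some possibly empty, such that:*

1. *any two rows, equal or distinct, lie in a common set;*
2. *each set has at most $(1+o(1))\,n_1/\sqrt p$ rows;*
3. *each row lies in at most $(1+o(1))\sqrt p$ sets.*

*Proof.* Fix an even integer $g\ge2$. Let $q$ be the largest integer with $q\equiv1\pmod{g!}$ and $(1+3/g)q^2\le p$. Then $q\sim\sqrt{p/(1+3/g)}$, and eventually $q\ge g$. Distribute the rows over the cells of $\{1,\dots,g\}\times\mathbb Z_q$, with at most $\lceil n_1/(gq)\rceil$ in each cell. We form two kinds of sets.

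First, for each $u,v\in\mathbb Z_q$, take the rows in the cells $(x,ux+v)$, $1\le x\le g$. Two cells with first coordinates $x\ne x'$ lie on such a line, because $x-x'$ is invertible modulo $q$.

Second, for each $x$, split the $q$ cells with first coordinate $x$ into $\lceil2q/g\rceil\ge2$ groups of at most $g/2$ cells. For every two of these groups, take the rows in their union. This covers the remaining pairs with
$$g\binom{\lceil2q/g\rceil}{2}\le\frac{2q^2}{g}+q\le\frac{3q^2}{g}$$
sets.

There are at most $(1+3/g)q^2\le p$ sets in all. Each comprises at most $g$ cells, and so has at most $n_1/q+g=(\sqrt{1+3/g}+o(1))\,n_1/\sqrt p$ rows. Each row lies in at most $q+2q/g\le(1+2/g)\sqrt p$ sets. Letting $g$ grow sufficiently slowly proves the lemma. ∎

Assign each element $(i,j)$ of the symmetric matrix with $i\ge j$ to any one set that contains $i$ and $j$. We call the elements assigned to $R_t$ *block $t$*. Each block has at most $(1+o(1))\,n_1^2/(2p)$ elements. The operations on block $t$ need only the rows $R_t$ of the non-symmetric matrices, and the diagonal needs no separate treatment.

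## VII. Sequential Algorithm

**Theorem 5.** *Let $M\to\infty$ with $M=o(n_1^2)$. Each of the three kernels can be computed with at most*
$$(1+o(1))\,\frac{mn_1^2n_2}{\sqrt{2M}}+\frac{n_1(n_1+1)}{2}$$
*reads.*

*Proof.* Fix $\varepsilon>0$ and apply Lemma 2 with $p=\lceil(1+\varepsilon)n_1^2/(2M)\rceil$. Read the blocks one at a time. While block $t$ is in fast memory, go through the $n_2$ columns. For each column, read the rows $R_t$ of each non-symmetric matrix and perform the operations of that block and column. Outputs are written back when they leave fast memory.

The space used is at most $(1+o(1))M/(1+\varepsilon)+O(\sqrt M)$, which is eventually below $M$. Each symmetric element is read once. The number of other reads is
$$mn_2\sum_t|R_t|\le(1+o(1))\,mn_1n_2\sqrt p .$$
Since $\varepsilon$ is arbitrary, the claim follows. ∎

If $n_2/\sqrt M\to\infty$, this matches the leading term of Theorem 1. If $n_2/\sqrt M\to0$, it matches the $\nu^2/2-M$ reads needed just to access the symmetric matrix. As in [1], these optimality statements concern reads.

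## VIII. Parallel Algorithm

### A. Data Distribution and Algorithm

One algorithm covers the 1D, 2D and 3D cases. Let $P=p_1p_2$ and $n_1\to\infty$. Throughout this section we assume that $p_2\mid n_2$ and $P\mid n_1n_2$, and that one of the following holds:

- $p_1=1$, in which case a single block contains the whole lower triangle;
- $p_1\to\infty$ and $p_1=o(n_1^2)$, in which case we use Lemma 2 with $p=p_1$.

Split the columns into $p_2$ equal slabs. Block $t$ is divided evenly among the processors $(t,*)$. Slab $\ell$ of each non-symmetric matrix is divided evenly, in any manner, among the processors $(*,\ell)$. Processor $(t,\ell)$ then proceeds as follows.

1. If the symmetric matrix is an input, obtain block $t$ by an All-Gather among $(t,*)$.
2. Obtain the rows $R_t$ of slab $\ell$ of each non-symmetric input from their owners.
3. Perform the operations of block $t$ and slab $\ell$.
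4. If the output is symmetric, sum it by a Reduce-Scatter among $(t,*)$. Otherwise, send each partial sum to its owner.

Work and ownership are balanced to leading order.

### B. Cost Analysis

In one *round*, each processor may send one word and receive one word. As in [1], we ignore rounding in the collectives, so an All-Gather or Reduce-Scatter of $w$ words among $p_2$ processors takes $(1-1/p_2)w$ rounds. Each step above moves only inputs or only outputs. The number of rounds therefore also bounds the charge defined in § III-B2.

**Theorem 6.** *Under the assumptions of § VIII-A, the algorithm can be scheduled in at most*
$$(1+o(1))\left[\frac{mn_1n_2}{\sqrt{p_1}\,p_2}+\Bigl(1-\frac1{p_2}\Bigr)\frac{n_1^2}{2p_1}\right]\tag{3}$$
*rounds. The first term is absent if $p_1=1$.*

*Proof.* The second term is the cost of the collective on a block. If $p_1=1$, nothing else moves.

Otherwise, fix a non-symmetric matrix. Processor $(t,\ell)$ uses at most $|R_t|n_2/p_2$ of its elements. It owns $n_1n_2/P$ of them, each used by at most $(1+o(1))\sqrt{p_1}$ processors. So the bipartite multigraph with one owner–user edge for each transferred word has maximum degree
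$$\Delta\le(1+o(1))\,\frac{n_1n_2}{\sqrt{p_1}\,p_2}.$$
König's theorem [15] states that the edges of a bipartite multigraph of maximum degree $\Delta$ split into $\Delta$ matchings. Each matching is one round. Summing over the $m$ matrices gives the first term. ∎

### C. Processor Grid Selection

We use the grids of [1]. As there, their dimensions are assumed to be integers. They must also satisfy the assumptions of § VIII-A.

*Case 1.* With $p_1=1$, the cost is at most $(1+o(1))(1-1/P)\,n_1^2/2$. This matches Corollary 4.

*Case 2.* With $p_1=P\to\infty$, the cost is at most $(1+o(1))\,mn_1n_2/\sqrt P$. Theorem 3 gives $mn_2(\nu/\sqrt P-n_1/P)$, which has the same leading term.

*Case 3.* Take $p_1=(n_1P/(mn_2))^{2/3}$ and assume that $p_1\to\infty$. Put
$$U=\frac{n_1^2}{p_1}=\left(\frac{mn_1^2n_2}{P}\right)^{2/3}.$$
Then $n_1^2/(2P)=U/(2p_2)$ and $mn_1n_2/P=U/\sqrt{p_1}=o(U)$. Hence both (3) and the bound of Theorem 3 equal $\bigl(\frac32-\frac1{2p_2}+o(1)\bigr)U$.

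### D. Limited Memory

Let $p_1\to\infty$. Process each slab in batches of $b=o(n_1/\sqrt{p_1})$ columns, assuming that each batch is divided exactly evenly among its $p_1$ owners. The block stays in memory throughout, and its collective is performed once. The degree count in Theorem 6 applies to each batch, so (3) still bounds the cost.

A batch needs $O(bn_1/\sqrt{p_1})=o(n_1^2/p_1)$ words of memory. If each processor also owns $o(n_1^2/p_1)$ words, the algorithm runs with $M=(1+o(1))\,n_1^2/(2p_1)$. Its cost is then at most
$$(1+o(1))\left[\frac{mn_1^2n_2}{P\sqrt{2M}}+M\right].$$
For $M=o\bigl((n_1^2n_2/P)^{2/3}\bigr)$, this matches the leading term of Corollary 2. The model of that corollary charges for an output operand when it enters memory, whereas we charge when it is sent. The counts agree here, because each partial sum started for another owner is sent exactly once.

## IX. Conclusion

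The sequential and parallel lower bounds of [1] both follow from one tradeoff. Using the non-symmetric elements $d$ times each, on average, requires $d(d+1)/2$ symmetric elements. The three parallel regimes arise because the function $x^2/2+c/x$ takes its minimum over an interval at the right end, at the left end, or in between. Under the growth and divisibility conditions of §§ VII and VIII, the leading terms are attained by a cover built from modular arithmetic alone. The exact partitions of [1] remain preferable for small processor counts and for controlling lower order terms.
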